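\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern,fullpage,cite}
\usepackage{algorithmic,algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\n}[1]{\| #1 \|}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\la}{\lambda}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Lag}{\mathcal L}
\newcommand{\G}{\mathcal G}
\newcommand{\hx}{\hat x}
\newcommand{\hy}{\hat y}
\newcommand{\hp}{\hat p}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A primal-dual algorithm with coordinatewise steps:\\
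the $O(1/N)$ rate beyond Euclidean geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bilinear saddle point problems with convex composite terms whose
domains lie in given $\ell_p$ and $\ell_q$ balls, where $p\geq 2$ and $q>1$. We
propose a deterministic primal-dual algorithm in which every coordinate adapts
its own step. It needs linear memory and one product with each of $K$ and $K^*$
per iteration, and it uses neither the entries of $K$ nor its norm. On unit
balls the ergodic gap is $O(L/N)$, where $L$ is the maximum of the bilinear
form over the balls. The constant is independent of the dimensions for
$p<\infty$, where the rate is optimal for deterministic methods in high
dimension, and has an extra factor $\sqrt{\log n}$ for $p=\infty$. A variant
solves box--simplex and box--spectraplex problems at the rate
$O(L\log(mn)/N)$ without area convexity. Strong convexity of the dual term
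gives $O(1/N^2)$. Finally, by a method that we do not claim to be efficient, we
extend the $O(L/N)$ rate to all UMD geometries. We prove that on $\ell_2$-sums
the UMD property is also necessary, for deterministic methods that access the
two convex terms through separate subproblems.
\end{abstract}

\bigskip

This work concerns the choice of steps in the primal-dual algorithm (PDA) of
Chambolle and Pock \cite{CP11}. Malitsky and Pock \cite{MP} equipped PDA with a
linesearch that tests the operator $K$ only on the latest difference of
iterates. Their method needs nothing but products with $K$ and $K^*$, and the
same has since been achieved without backtracking \cite{LL}. They also discussed
the alternative of giving each coordinate its own step \cite{PC11}, and pointed
out the lack of evidence that this helps, or even that it does no harm.

Behind both devices is the question of which constant belongs in the $O(1/N)$
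rate. For scalar steps it is the spectral norm of $K$ times the Euclidean radii
of the domains. The natural candidate is the maximum $L$ of $\lr{Kx,y}$ over the
balls in which the variables actually live, and this can be smaller by a power
of the dimension. For $\ell_p$ and $\ell_q$ balls with $p,q\leq2$, Bregman
distances give the rate $O(L/N)$, with logarithmic factors at the endpoint $1$
\cite{Nem04,Nes05,CP16}. For $p>2$, and in particular for box constraints, this
approach fails, because every strongly convex function on the ball has a range
that grows polynomially with the dimension. For $q\leq 2<p$, smoothing followed
by an optimal gradient method \cite{Nes05,AGJ} gives only the dimension-free
rate $N^{-1/2-1/p}$. That gradient method cannot be substantially improved for
general smooth functions \cite{GN}.

Two ways around this obstacle are known to us. If $p,q\geq2$, a good fixed
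diagonal preconditioner exists by Grothendieck-type factorization \cite{Pis},
and it can be found by solving a semidefinite problem built from $K$. For a box
and a simplex, Sherman \cite{She} obtained the rate $L/N$ up to logarithms by
his technique of area convexity; see also \cite{ST,JT}. His regularizer couples
the two variables through the matrix $(|K_{ij}|)$, so products with $K$ and $K^*$
do not suffice to run it. For $1<q<2<p$ we know of no earlier first-order method
with a dimension-free $O(L/N)$ rate.

We show that coordinatewise steps remove the obstacle for all $p\geq 2$ and
$q>1$, using only products with $K$ and $K^*$. The rule is simple: a primal
coordinate is slowed down according to the sum of squares of its own past
moves. On a box its step decays exponentially in this sum. No step size
inequality is enforced in any single iteration. Instead, we bound the
coordinatewise quadratic variation of the whole primal trajectory, and
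Grothendieck's inequality carries this bound through $K$. For unit balls the
resulting gap is
\[
O\Bigl(\frac{q}{q-1}\cdot\frac{\sqrt p\,L}{N}\Bigr),
\]
with $\log n$ in place of $p$ when $p=\infty$. Up to the factor in front of $L$,
this is at least as good as the standard estimate for \emph{every} fixed
preconditioner, and it can be better than all of them by a power of $n$.

The argument has a probabilistic form, which identifies the geometry that the
$O(1/N)$ rate requires. It is the UMD property (unconditionality of martingale
differences). We prove its sufficiency in general, and its necessity on
$\ell_2$-sums for methods that treat the two convex terms separately. Thus UMD
plays a role for primal-dual splitting similar to that of martingale type for
mirror descent \cite{SST}.

Several ingredients come from earlier work. We write PDA in a dual averaging
form \cite{Nes09,SWD}. Cancelling the prediction errors of one player against
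the movement of the other is the method of \cite{RS,SALS,WA}. Our estimates for
the \emph{dual} variable are composite versions of known regret bounds: those of
diagonal AdaGrad \cite{DHS,MS}, of Steinhardt and Liang \cite{SL}, and of Foster,
Rakhlin and Sridharan \cite{FRS}, who introduced UMD spaces into online learning.
The new ingredients are the matching estimate for the \emph{primal} variable and
the way the two are combined. That estimate is a relative of the pathwise
martingale inequalities of \cite{BS}. Coordinatewise steps with other kinds of
guarantees appear in \cite{EN,KPSH}. For $\ell_1$--$\ell_1$ and
$\ell_2$--$\ell_1$ games, methods that store a model of $K$ need fewer than
$1/\e$ products \cite{KOS}; we do not improve on those results.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} contains the
algorithm and its rate, and Section~\ref{sec:acc} treats a strongly convex dual
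term. Section~\ref{sec:general} covers the simplex, the spectraplex and UMD
spaces. The lower bounds are proved in Section~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

Let $X$ and $Y$ be finite-dimensional real normed spaces with closed unit balls
$B_X$ and $B_Y$. Each also carries an inner product $\lr{\cdot,\cdot}$, which
serves as the duality pairing. We write $X^*$, $Y^*$ for the same spaces with
the dual norms. The problem is
\begin{equation}\label{saddle}
\min_{x\in X}\max_{y\in Y}\ \Lag(x,y):=\lr{Kx,y}+g(x)-f^*(y),
\end{equation}
where
\begin{itemize}
\item $K\colon X\to Y^*$ is linear, with norm
$L=\max\{\lr{Kx,y}\colon x\in B_X,\ y\in B_Y\}$;
\item $g$ and $f^*$ are proper, convex and lower semicontinuous, and
$\dom g\subset B_X$;
\item there is a saddle point $(\hx,\hy)$ with $\hy\in B_Y$.
\end{itemize}
The last condition is automatic if $\dom f^*\subset B_Y$. Balls with other known
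centers and radii, and boxes with unequal sides, reduce to this setting by a
change of variables. We measure accuracy by the convex function
\[
\G(u,v)=\sup_{x\in X,\ y\in B_Y}\ \bigl[\Lag(u,y)-\Lag(x,v)\bigr].
\]
If $\dom f^*\subset B_Y$, this is the full duality gap. It then bounds
$\phi(u)-\phi_*$, where $\phi=g+f\circ K$ and $\phi_*=\min\phi$.

For a convex function $\omega$ that is differentiable at $v$, let
$D_\omega(u,v)=\omega(u)-\omega(v)-\lr{\nabla\omega(v),u-v}$. We use two standard
facts. First,
\begin{equation}\label{mid}
D_\omega(u,v)\geq\omega(u)+\omega(v)-2\omega\Bigl(\frac{u+v}2\Bigr).
\end{equation}
Second, if $\Phi$ is the sum of $\omega$ and a convex function, and $v$ minimizes
$\Phi$, then
\begin{equation}\label{three}
\Phi(u)\geq\Phi(v)+D_\omega(u,v)\quad\forall u.
\end{equation}

Squares, square roots and maxima of vectors are taken coordinatewise. We need
Krivine's form of Grothendieck's inequality \cite[Theorem~1.f.14]{LT}. For
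$1\leq p,s\leq\infty$, every matrix $A$ and all vectors $a^1,\dots,a^k$,
\begin{equation}\label{krivine}
\Bigl\|\Bigl(\sum_{i=1}^k(Aa^i)^2\Bigr)^{1/2}\Bigr\|_s\leq
2\,\n{A}_{p\to s}\,\Bigl\|\Bigl(\sum_{i=1}^k(a^i)^2\Bigr)^{1/2}\Bigr\|_p .
\end{equation}
Here $2$ is an upper bound for the real Grothendieck constant.

\section{Coordinatewise steps}\label{sec:main}

In this section $X=\ell_p^n$ and $Y=\ell_q^m$ with $2\leq p\leq\infty$ and
$1<q\leq\infty$. Let $s\in[1,\infty)$ be the exponent conjugate to $q$, so that
$L=\n K_{p\to s}$. For $t\in\R$ and $V\geq0$ define the primal penalty $r$ by
\begin{align*}
p<\infty\colon&\quad F(V)=(V/p)^{p/2},&& r(t,V)=F(V+t^2),&&\hp=p;\\
p=\infty\colon&\quad F(V)=\tfrac1n\exp(V/2),&& r(t,V)=\tfrac12F(V)\,t^2,&&\hp=1+\log n.
\end{align*}
For $S\geq0$ define the dual penalty by
\[
\rho(t,S)=\begin{cases}
\frac1q|t|^q+S|t|+\frac1s(4sS)^s,&1<q<2,\\[2pt]
|t|^q+S^{2-s}t^2+6S^s,&2\leq q\leq\infty.
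\end{cases}
\]
Here $0^0=1$, and $|t|^\infty$ means the indicator function of $[-1,1]$. The
terms that do not depend on $t$ matter only in the analysis. The method is given
in Algorithm~\ref{alg}.

\begin{algorithm}[!ht]
\caption{\textit{Primal-dual algorithm with coordinatewise steps}}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Initialization:} Choose $\la_0>0$ and set $\la=\la_0$.
\STATE {\bfseries Start of a run:} Set $x^0=0$, $V^{-1}=V^0=0\in\R^n$,
$S^0=0\in\R^m$, $k=1$.
\STATE {\bfseries Main iteration:}
\STATE 1. Compute
\begin{align*}
y^k&\in\argmin_y\Bigl\{kf^*(y)-\Bigl\langle Kx^{k-1}+\sum_{i=1}^{k-1}Kx^i,\,y\Bigr\rangle
+\la\sum_{j=1}^m\rho(y_j,S^{k-1}_j)\Bigr\},\\
x^k&\in\argmin_x\Bigl\{kg(x)+\Bigl\langle\sum_{i=1}^kK^*y^i,\,x\Bigr\rangle
+\la\sum_{j=1}^nr(x_j,V_j^{k-1})\Bigr\}.
\end{align*}
\STATE 2. With $a^k=x^k-x^{k-1}$ and $e^k=Ka^k/\la$, set
\[
V^k=\max\bigl\{V^{k-1},\,V^{k-2}+\tfrac14(a^k)^2\bigr\},\qquad
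S^k=\sqrt{(S^{k-1})^2+(e^k)^2}.
\]
\STATE 3. Accept $(x^k,y^k)$ and increase $k$ by one if
\begin{equation}\label{test}
4s\,\n{S^k}_s\leq1 .
\end{equation}
\STATE \quad Otherwise, set $\la:=2\la$ and start a new run.
\STATE {\bfseries Output:} the average $(X^N,Y^N)$ of the first $N$ accepted
pairs, over all runs.
\end{algorithmic}
\end{algorithm}

If the penalties were fixed quadratics and $g$, $f^*$ were affine, Step~1 would
be the PDA recursion with the extrapolated point $2x^{k-1}-x^{k-2}$. Step~3
plays the role of the linesearch in \cite{MP}: it finds the scale of $K$ from
observed products. Unlike that linesearch, it looks at all differences in the
current run, and a failure causes a restart.

\begin{remark}
An iteration requires the products $K^*y^k$ and $Kx^k$, and the method stores
$O(m+n)$ numbers. The penalties are convex and separable, so for separable $g$
and $f^*$ Step~1 splits into scalar problems. For $p=\infty$ the primal update is
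an ordinary proximal step for $kg$ with the diagonal steps
$\tau_j=n\exp(-V_j^{k-1}/2)/\la$.
\end{remark}

We begin with two scalar inequalities. Let $\omega_S$ be the following
differentiable part of $\rho(\cdot,S)$: it is $|t|^q/q$ for $q<2$, it is
$|t|^q+S^{2-s}t^2$ for $2\leq q<\infty$, and it is $St^2$ for $q=\infty$. In each
case the rest of $\rho(\cdot,S)$ is convex.

\begin{lemma}\label{lem:scalar}
Let $t,u,e\in\R$ and $V,S\geq0$.
\begin{description}
\item[(i)] Put $h=(t-u)^2/4$. Then
$D_{r(\cdot,V)}(t,u)\geq c\,[F(V+h)-F(V)]$. Here $c=2$ if $p<\infty$, and $c=3/2$
if $p=\infty$ and $|t|,|u|\leq1$.
\item[(ii)] Put $S'=\sqrt{S^2+e^2}$, and assume $|t|,|u|\leq1$ if $q=\infty$. Then
\[
e(t-u)\leq D_{\omega_S}(t,u)+\rho(t,S')-\rho(t,S).
\]
\end{description}
\end{lemma}

\begin{proof}
(i) Let $p<\infty$ and $w=(t+u)/2$, so that $(t^2+u^2)/2=w^2+h$. By \eqref{mid}
and two applications of the convexity of $F$,
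\[
D_{r(\cdot,V)}(t,u)\geq2[F(V+w^2+h)-F(V+w^2)]\geq2[F(V+h)-F(V)].
\]
For $p=\infty$ we have $D_{r(\cdot,V)}(t,u)\geq F(V)h$. It remains to use
$\exp(h/2)-1\leq2h/3$ for $h\in[0,1]$.

(ii) Put $d=|t-u|$ and $D=D_{\omega_S}(t,u)$. We may assume that $e$ and $d$ are
nonzero.

First let $q<2$. Put
\[
\delta=S'-S,\qquad \xi=(4sS')^{s-1},\qquad \Lambda=|t|+\xi .
\]
Since $(s-1)(q-1)=1$, we have $\xi^{q-1}=4sS'$. Also $e^2\leq2\delta S'$ and
$(4sS')^s-(4sS)^s\geq4s\delta\xi$. The latter gives
$\rho(t,S')-\rho(t,S)\geq\delta\Lambda$. Integrating the second derivative of
$|t|^q/q$, we obtain
\[
D\geq\frac{(q-1)d^2}{2(|t|+d)^{2-q}}\geq\frac{d^2}{2s(|t|+d)^{2-q}} .
\]
If $d>\Lambda$, then $|t|+d\leq2d$, and hence
$D\geq d^q/(4s)\geq d\xi^{q-1}/(4s)=dS'\geq d|e|$. If $d\leq\Lambda$, then
$(|t|+d)^{2-q}\leq2\Lambda^{2-q}\leq2\Lambda/\xi^{q-1}$. Hence
$D\geq d^2S'/\Lambda$ and
\[
|e|d-D\leq\frac{e^2\Lambda}{4S'}\leq\delta\Lambda .
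\]

Now let $q\geq2$, so that $s\in[1,2]$. By concavity of $z\mapsto z^{s/2}$ and
the bound $S'\leq\sqrt2\max\{S,|e|\}$,
\[
\rho(t,S')-\rho(t,S)\geq6\bigl((S')^s-S^s\bigr)\geq3s\,e^2(S')^{s-2}
\geq2e^2\max\{S,|e|\}^{s-2}.
\]
If $|e|\leq S$, the claim follows from
$|e|d\leq S^{2-s}d^2+e^2S^{s-2}/4$ and $D\geq S^{2-s}d^2$. If $|e|>S$, we must
show that $|e|d\leq D+2|e|^s$. For $q=\infty$ this holds because $d\leq2$. For
$q<\infty$, the argument of (i) with $V=0$ gives $D\geq2(d/2)^q$. By Young's
inequality, $|e|d\leq(d/2)^q/q+(2|e|)^s/s$. Finally, $2^s/s\leq2$ on $[1,2]$.
\end{proof}

The next two lemmas concern a single run. The first is the main step. Its bound
contains a negative term that grows with the movement of the primal coordinates.

\begin{lemma}\label{lem:primal}
For all $k\geq1$ and $x\in\dom g$,
\[
\sum_{i=1}^k\bigl[g(x^i)-g(x)+\lr{K^*y^i,x^i-x}\bigr]\leq
\la\Bigl(2-\sum_{j=1}^nF(V_j^k)\Bigr).
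\]
\end{lemma}

\begin{proof}
Put $l_i(x)=g(x)+\lr{K^*y^i,x}$, $r_i(x)=\sum_jr(x_j,V_j^{i-1})$ and
$F_i=\sum_jF(V_j^i)$. For every $i\geq0$ the point $x^i$ minimizes
$\Phi_i=l_1+\dots+l_i+\la r_i$, and $\Phi_0(x^0)=0$. The definition of $V^i$ and
the inequality $V^{i-1}\geq V^{i-2}$ imply
\[
F\bigl(V^{i-2}_j+\tfrac14(a^i_j)^2\bigr)-F(V_j^{i-2})\geq F(V_j^i)-F(V_j^{i-1}).
\]
Apply \eqref{three} to $\Phi_{i-1}$ and use Lemma~\ref{lem:scalar}(i). This gives
\begin{equation}\label{primal-step}
\Phi_i(x^i)\geq\Phi_{i-1}(x^{i-1})+l_i(x^i)+c\la(F_i-F_{i-1})
+\la(r_i-r_{i-1})(x^i).
\end{equation}
We sum \eqref{primal-step} over $i\leq k$ and use $\Phi_k(x^k)\leq\Phi_k(x)$. Let
$\Delta$ denote the left-hand side in the lemma, divided by $\la$.

If $p=\infty$, then $r_i\geq r_{i-1}$, $F_0=1$ and $r_k(x)\leq F_k/2$. Hence
$\Delta\leq\frac12F_k-\frac32(F_k-1)=\frac32-F_k$.

If $p<\infty$, then $F_{-1}=F_0=0$, and convexity of $F$ gives
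$r_i-r_{i-1}\geq F_{i-1}-F_{i-2}$. Hence $\Delta\leq r_k(x)-2F_k-F_{k-1}$.
Convexity with the weights $1-1/p$ and $1/p$ also gives
\[
F(V+t^2)\leq(1-1/p)^{1-p/2}F(V)+|t|^p/p\leq2F(V)+|t|^p/p .
\]
Thus $r_k(x)\leq2F_{k-1}+1/p$, and $\Delta\leq1/p-F_k$.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $\rho_k(y)=\sum_j\rho(y_j,S_j^k)$. For all $k\geq1$ and $y\in\dom f^*$,
\[
\sum_{i=1}^k\bigl[f^*(y^i)-f^*(y)-\lr{Kx^i,y^i-y}\bigr]\leq\la\rho_k(y).
\]
Moreover, $\rho_k(y)\leq4$ if \eqref{test} holds and $y\in B_Y$.
\end{lemma}

\begin{proof}
Put $h_i(y)=f^*(y)-\lr{Kx^i,y}$ and $\Psi_i=h_1+\dots+h_i+\la\rho_i$. The point
$y^i$ minimizes $\Psi_{i-1}+h_i+\la\lr{e^i,\cdot}$. By \eqref{three}, for every
$y\in\dom\Psi_i$,
\[
\Psi_i(y)\geq\Psi_{i-1}(y^i)+h_i(y^i)
+\la\Bigl[\sum_jD_{\omega_{S_j^{i-1}}}(y_j,y^i_j)
+(\rho_i-\rho_{i-1})(y)-\lr{e^i,y-y^i}\Bigr].
\]
The bracket is nonnegative by Lemma~\ref{lem:scalar}(ii). Therefore
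$\inf\Psi_i\geq\inf\Psi_{i-1}+h_i(y^i)$. Since $\Psi_0\geq0$, summation proves the
first claim.

For the second claim we use H\"older's inequality. If $q<2$, then
$\rho_k(y)\leq\frac1q+\frac1{4s}+\frac1s\leq4$. If $q\geq2$, then
$\rho_k(y)\leq1+\n{S^k}_s^{2-s}+6\n{S^k}_s^s\leq4$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $2\leq p\leq\infty$ and $1<q\leq\infty$, let the assumptions of
Section~\ref{sec:prelim} hold, and put $\la_*=72\,s\sqrt{\hp}\,L$. Then
Algorithm~\ref{alg} rejects no iteration with $\la\geq\la_*$. For every $N\geq1$,
\begin{equation}\label{rate}
\G(X^N,Y^N)\leq\frac{12\la}{N}\leq\frac{12\max\{\la_0,2\la_*\}}{N},
\end{equation}
where $\la$ is the value at the $N$th accepted iteration.
\end{theorem}

\begin{proof}
Suppose that the first $k\geq1$ iterations of a run are accepted. Adding the
inequalities of Lemmas~\ref{lem:primal} and~\ref{lem:dual}, we obtain
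\begin{equation}\label{sum}
\sum_{i=1}^k\bigl[\Lag(x^i,y)-\Lag(x,y^i)\bigr]\leq
\la\Bigl(6-\sum_jF(V_j^k)\Bigr)\qquad\forall x\in X,\ y\in B_Y .
\end{equation}
At $(x,y)=(\hx,\hy)$ the left-hand side is nonnegative, so
$\sum_jF(V^k_j)\leq6$.

Let $Q^k=(\sum_{i\leq k}(a^i)^2)^{1/2}$. Summing $V^i-V^{i-2}\geq(a^i)^2/4$ gives
$V^k\geq(Q^k)^2/8$. For $p<\infty$ it follows that
$\n{Q^k}_p\leq6^{1/p}\sqrt{8p}$. For $p=\infty$ it follows that
$\n{Q^k}_\infty^2\leq16\log(6n)$. In both cases $\n{Q^k}_p\leq7\sqrt{\hp}$, which
is also true for $k=0$. Since $\n{a^{k+1}}_p\leq2$, we get
\begin{equation}\label{variation}
\n{Q^{k+1}}_p\leq9\sqrt{\hp}.
\end{equation}
Now \eqref{krivine} yields
\[
4s\,\n{S^{k+1}}_s\leq\frac{8sL}{\la}\,\n{Q^{k+1}}_p\leq\frac{\la_*}{\la}.
\]
Thus iteration $k+1$ is accepted whenever $\la\geq\la_*$. In particular,
$\la\leq\max\{\la_0,2\la_*\}$ throughout.

Finally, sum \eqref{sum} over the runs that contain the first $N$ accepted pairs.
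Their parameters add up to at most twice the last one. Convexity then gives
\eqref{rate}.
\end{proof}

The first bound in \eqref{rate} is computable. Given $\e>0$, take $\la_0=\e$ and
stop when $12\la/N\leq\e$. This gives $\G\leq\e$ after
\begin{equation}\label{count}
O\bigl(1+s\sqrt{\hp}\,L/\e\bigr)
\end{equation}
iterations, rejected ones included, with an absolute constant.

Suppose that both domains lie in the unit balls. Then the case $1<p<2\leq q$
follows by exchanging the variables, and the case $1<p,q\leq2$ is classical
\cite{CP16}. So a dimension-free $O(L/N)$ rate holds for all $1<p,q<\infty$.

\begin{remark}[fixed preconditioners]
Consider PDA with positive definite metrics $H_1$, $H_2$, diagonal or not, that
satisfy the usual condition $\n{H_2^{-1/2}KH_1^{-1/2}}_{2\to2}\leq1$. Up to an
absolute factor, its ergodic estimate \cite{CP16} over the two balls is
$\Theta/N$, where
\[
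\Theta=\max_{x\in B_X}\lr{H_1x,x}+\max_{y\in B_Y}\lr{H_2y,y}.
\]
The condition implies $\Theta\geq2L$. Hence \eqref{rate} with $\la_0\leq\la_*$ is
within a factor $O(s\sqrt{\hp})$ of the best such estimate. For two boxes this
factor is $O(\sqrt{1+\log n})$.

In the other direction, let $K=I$ and $s=p<\infty$, so that $L=1$. Averaging
over sign vectors shows that the first maximum is at least $n^{-2/p}\tr H_1$.
Since $H_2\succeq H_1^{-1}$, the second is at least
$\max_j1/(H_1)_{jj}\geq n/\tr H_1$. Thus $\Theta\geq2n^{1/2-1/p}$ for every
preconditioner, while \eqref{rate} does not depend on $n$.
\end{remark}

\section{Acceleration}\label{sec:acc}

Let $2\leq p\leq\infty$ and $1<q\leq2$, and let $f^*$ be $\gamma$-strongly convex
with respect to $\n\cdot_q$. We keep the assumption $\dom g\subset B_X$. In place
of $\hy\in B_Y$, suppose that we know $\gamma>0$, a point $c^0$ and a number $R_0$
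with $\n{\hy-c^0}_q\leq R_0/2$. We use a standard restarting argument.

For $t=0,1,\dots$ put $R_t=2^{-t}R_0$ and $\e_t=\gamma R_t^2/32$. Assume that
$\n{\hy-c^t}_q\leq R_t/2$. The substitution $y=c^t+R_ty'$ gives a problem of the
form \eqref{saddle} with the operator $R_tK$. By \eqref{count}, after
$O(1+s\sqrt{\hp}L/(\gamma R_t))$ iterations Algorithm~\ref{alg} returns a pair
$(u^t,c^{t+1})$ such that
\begin{equation}\label{stage}
\Lag(u^t,y)-\Lag(\hx,c^{t+1})\leq\e_t\qquad\text{whenever }\n{y-\hy}_q\leq R_t/2 .
\end{equation}
We have $\Lag(u^t,\hy)\geq\phi_*$ and
$\Lag(\hx,c^{t+1})\leq\phi_*-\frac\gamma2\n{c^{t+1}-\hy}_q^2$. Taking $y=\hy$ in
\eqref{stage} therefore gives $\n{c^{t+1}-\hy}_q\leq R_{t+1}/2$, and the
construction can continue.

Next we bound $\phi(u^t)$, which is the maximum of the strongly concave function
$\chi=\Lag(u^t,\cdot)$. By \eqref{stage}, $\chi\leq\phi_*+\e_t$ on the ball of
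radius $R_t/2$ about $\hy$. Suppose that the maximizer were at a distance
$d>R_t/2$ from $\hy$. Then $\max\chi\geq\chi(\hy)+\gamma d^2/2$. At the point where
the segment from $\hy$ to the maximizer leaves the ball, concavity would give
$\chi\geq\phi_*+\gamma R_t^2/8>\phi_*+\e_t$, a contradiction. Hence
$\phi(u^t)\leq\phi_*+\e_t$.

We stop at the first $t$ with $\e_t\leq\e$. Summing the geometric series of costs
proves the following.

\begin{theorem}\label{th:acc}
Under the assumptions of this section, let $0<\e\leq\gamma R_0^2/32$. The restarted
method finds $u$ with $\phi(u)-\phi_*\leq\e$ in
\[
O\Bigl(\frac{s\sqrt{\hp}\,L}{\sqrt{\gamma\e}}+\log\frac{\gamma R_0^2}{\e}\Bigr)
\]
iterations.
\end{theorem}

For example, consider $\frac12\n{Ax-b}_2^2+g(x)$ with $\dom g\subset[-1,1]^n$.
Apart from the additive logarithm, the rate is
$O(\n A_{\infty\to2}^2(1+\log n)/N^2)$, and only diagonal proximal steps are used.
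For general convex functions that are smooth in the $\ell_\infty$ norm, the best
possible rate on the cube for $N\leq n$ is $1/N$ up to a logarithm \cite{GN}.

\section{More general geometries}\label{sec:general}

\subsection{The simplex and the spectraplex}

Let $X=\ell_p^n$ with $2\leq p\leq\infty$. Let $Y$ be the space of symmetric
$m\times m$ matrices with the nuclear norm, where $m\geq2$. Then
$L=\max_{x\in B_X}\n{Kx}_{\rm op}$. Assume that $\dom f^*$ lies in the
spectraplex $\{y\succeq0\colon\tr y=1\}$ and contains a positive definite matrix.
Problems on the simplex are the special case of diagonal matrices.

Put $\kappa=\log m$ and $W^k=\kappa^2\sum_{i\leq k}(e^i)^2$, where the square is
now the matrix square. Following \cite{SL}, define on the spectraplex
\[
\rho_k(y)=1+\frac1\kappa\bigl[\tr(y\log y)+\tr(W^ky)\bigr].
\]
In Algorithm~\ref{alg} use $\la\rho_{k-1}(y)$ as the dual penalty, and replace
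\eqref{test} by
\begin{equation}\label{test2}
\kappa\n{e^k}_{\rm op}\leq\tfrac12\qquad\text{and}\qquad\n{W^k}_{\rm op}\leq\kappa .
\end{equation}
If $f^*$ is linear on the spectraplex, the dual step is a normalized matrix
exponential. On the simplex it is a softmax.

\begin{theorem}\label{th:simplex}
In this setting the conclusions of Theorem~\ref{th:main} hold with
\[
\la_*=\bigl(4\log m+18\sqrt{\hp\log m}\,\bigr)L .
\]
In particular, for $p=\infty$ and $\la_0\leq\la_*$ the gap is $O(L\log(mn)/N)$.
\end{theorem}

\begin{proof}
We check that Lemma~\ref{lem:dual} holds for accepted iterations. At a singular
matrix the function $\tr(y\log y)$ has slope $-\infty$ towards any positive
definite point of the spectraplex. Hence $y^i\succ0$, and \eqref{three} applies
with $D(y,y^i)=\tr(y\log y-y\log y^i)$. Put $e=\kappa e^i$. We use the Gibbs
variational principle, the Golden--Thompson inequality, and the bound
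$\exp(t-t^2)\leq1+t$ for $|t|\leq1/2$. For $y$ in the spectraplex they give
\[
\lr{e-e^2,y}-D(y,y^i)\leq\log\tr\exp(\log y^i+e-e^2)
\leq\log\bigl(1+\lr{e,y^i}\bigr)\leq\lr{e,y^i}.
\]
After division by $\kappa$, this says that the bracket in the proof of
Lemma~\ref{lem:dual} is nonnegative. Also $\rho_0\geq0$, and $\rho_k\leq2$ under
\eqref{test2}. So \eqref{sum} and \eqref{variation} remain true.

For a Euclidean unit vector $v$, the map $x\mapsto(Kx)v$ has norm at most $L$
from $\ell_p$ to $\ell_2$. Applying \eqref{krivine} to it gives
$\lr{W^{k+1}v,v}\leq(18\kappa\sqrt{\hp}L/\la)^2$. Moreover,
$\n{e^{k+1}}_{\rm op}\leq2L/\la$. Thus iteration $k+1$ passes \eqref{test2} if
$\la\geq\la_*$. The rest of the proof is unchanged.
\end{proof}

For $Kx=\sum_jx_jA_j$ on a box, the area convexity bound of \cite{JT} is stated
in terms of $\n{\sum_j|A_j|}_{\rm op}$. This quantity is at least $L$ and can be
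much larger. If $A_j=v_0v_j^\top+v_jv_0^\top$ with orthonormal $v_0,\dots,v_n$,
it equals $n$, whereas $L=\sqrt n$. This comparison concerns iteration counts; we
assume that the matrix exponentials are exact.

\subsection{UMD spaces}

For a normed space $E$, let $\beta(E)$ be the least constant such that
\[
\E\Bigl\|\sum_t\sigma_td_t\Bigr\|^2\leq\beta(E)^2\,\E\Bigl\|\sum_td_t\Bigr\|^2
\]
for all finite $E$-valued martingale difference sequences $(d_t)$ on finite
probability spaces and all signs $\sigma_t$. A Banach space is UMD if
$\beta(E)<\infty$. The constant is unchanged by passing to the dual space or to an
$\ell_2$-sum of copies of $E$, and it equals $1$ for Hilbert spaces
\cite[Chapter~4]{HNVW}. For $\ell_p$ and for the Schatten class $S_p$ it is
$O(\max\{p,p/(p-1)\})$ \cite{HNVW,Ran}. Consequently it is $O(\log n)$ for the
spectral and nuclear norms of $n\times n$ matrices.

For finite-dimensional $E$ consider Burkholder's function
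\[
U_0(w,z)=\sup\ \E\Bigl[\Bigl\|z+\sum_t\sigma_td_t\Bigr\|^2
-\beta(E)^2\Bigl\|w+\sum_td_t\Bigr\|^2\Bigr],
\]
where the supremum is over the same sequences and signs. By Burkholder's theorem
\cite[Section~4.5]{HNVW}, it is finite, $U_0(0,0)=0$, and both maps
$a\mapsto U_0(w+a,z\pm a)$ are concave. It is continuous, being separately concave
in $w+z$ and $w-z$. By its definition it is even, convex in $z$, and at least
$\n z^2-\beta(E)^2\n w^2$. Convolve it with a smooth even probability density of
small support, and add a small constant. For any $b>\beta(E)$ and $\delta>0$ this
gives a smooth even function $U$, with the same concavity and convexity
properties, such that
\begin{equation}\label{burk}
U(w,z)\geq\n z^2-b^2\n w^2,\qquad U(0,0)\leq\delta .
\end{equation}

\begin{theorem}\label{th:umd}
Let $X$ and $Y$ be any finite-dimensional normed spaces, let
$\dom g\subset B_X$ and $\dom f^*\subset B_Y$, and let a positive bound
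$\bar L\geq L$ be given. There is a deterministic method for which
\[
\G(X^N,Y^N)\leq\frac{2\beta(X)\beta(Y)\bar L}{N}\qquad\forall N\geq1 .
\]
Each iteration uses one product with $K$ and one with $K^*$. It also solves one
inclusion $T(x)\in\partial g(x)$ and one inclusion $T'(v)\in\partial f(v)$, where
$T$ and $T'$ are continuous maps determined by the data already computed.
\end{theorem}

\begin{proof}
Take $U_X$ on $X\times X$ and $U_Y$ on $Y^*\times Y^*$ as in \eqref{burk}, with
$b_X=1.2\beta(X)$ and $b_Y=1.2\beta(Y)$. Put $\la=2b_Xb_Y\bar L$ and
$\mu=b_Y^2\bar L^2/\la$. Let $x^0=0$ and $\eta^0=0$, and define $a^k$, $e^k$ as in
Algorithm~\ref{alg}. With $\E$ denoting the average over all signs $\sigma_i$, set
\[
\psi_k(\eta)=\E\,U_Y\Bigl(\sum_{i\leq k}\sigma_ie^i,\eta\Bigr),\qquad
\theta^k=-\E\,\nabla_1U_X\Bigl(x^k,\sum_{i\leq k}\sigma_ia^i\Bigr).
\]
Since $U_X$ is even, $\theta^0=0$. Iteration $k$ finds $v^k$ and then $x^k$ such that
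\begin{align}
y^k:=\nabla\psi_{k-1}\bigl(\eta^{k-1}+(Kx^{k-1}-v^k)/\la\bigr)&\in\partial f(v^k),
\label{umd-y}\\
\mu(\theta^{k-1}-\theta^k)-K^*y^k&\in\partial g(x^k),\label{umd-x}
\end{align}
and sets $\eta^k=\eta^{k-1}+(Kx^k-v^k)/\la$.

Both inclusions are solvable. Inclusion \eqref{umd-y} is the optimality condition
for the sum of the Lipschitz function $f$ and a smooth convex function of at least
quadratic growth. The left-hand side of \eqref{umd-x} is a continuous function $T$
of $x^k$. The map $x\mapsto\prox_g(x+T(x))$ sends $B_X$ into itself, so Brouwer's
theorem provides a solution.

Concavity of $U_Y$, averaged over $\sigma_k$, gives
$\psi_k(\eta+e^k)\leq\psi_{k-1}(\eta)+\lr{\nabla\psi_{k-1}(\eta),e^k}$. We apply
this at $\eta=\eta^k-e^k$, where the gradient is $y^k$. Together with convexity of
$\psi_{k-1}$, it yields
\[
\psi_k(\eta^k)\leq\psi_{k-1}(\eta^{k-1})+\lr{\eta^k-\eta^{k-1},y^k}.
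\]
Let $\mathcal R=\E\n{\sum_{i\leq N}\sigma_ia^i}^2$. Since
$v^k\in\partial f^*(y^k)$, for $y\in B_Y$ we obtain from \eqref{burk}
\begin{align}
\sum_{k=1}^N\bigl[f^*(y^k)-f^*(y)-\lr{Kx^k,y^k-y}\bigr]
&\leq\la\sum_{k=1}^N\lr{\eta^k-\eta^{k-1},y-y^k}\nonumber\\
&\leq\la\bigl[\lr{\eta^N,y}-\psi_N(\eta^N)+\delta\bigr]\nonumber\\
&\leq\la(\tfrac14+\delta)+\mu\mathcal R .\label{umd-dual}
\end{align}

Now fix $x\in\dom g$ and, for this calculation only, put $x^{N+1}=x$. Let
$u_k=\E\,U_X(x^k,\sum_{i\leq k}\sigma_ia^i)$. Concavity of $U_X$ gives
$\lr{\theta^k,a^{k+1}}\leq u_k-u_{k+1}$. By \eqref{burk} and Jensen's inequality,
$u_{N+1}\geq\mathcal R-b_X^2$. Using \eqref{umd-x} and summation by parts, we get
\begin{align}
\sum_{k=1}^N\bigl[g(x^k)-g(x)+\lr{K^*y^k,x^k-x}\bigr]
&\leq\mu\sum_{k=1}^N\lr{\theta^{k-1}-\theta^k,x^k-x}\nonumber\\
&=\mu\sum_{k=0}^N\lr{\theta^k,a^{k+1}}\leq\mu(\delta+b_X^2-\mathcal R).
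\label{umd-primal}
\end{align}
When we add \eqref{umd-dual} and \eqref{umd-primal}, the terms with $\mathcal R$
cancel. For the averages of the iterates this leaves
$N\G(X^N,Y^N)\leq b_Xb_Y\bar L+(\la+\mu)\delta$. A small enough $\delta$ gives the
claim.
\end{proof}

Theorem~\ref{th:umd} is a statement about oracle complexity. The function $U$ is
in general not explicit, and \eqref{umd-x} need not be a monotone inclusion.

\section{Lower bounds}\label{sec:lower}

\subsection{The order $1/N$}

We use a theorem of Nemirovsky \cite{Nem92}. There is an absolute constant
$c_0>0$, and for each $N$ a dimension $d$, with the following property. Every
deterministic procedure that receives $b\in\R^d$, forms at most $N$ products with
$A$ or $A^*$, and returns $z$, has $\n{Az-b}_2\geq c_0/N$ on some instance with
$\n A_{2\to2}\leq1$ and $b=A\hat z$, $\n{\hat z}_2\leq1$. This bound transfers to
every geometry.

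\begin{theorem}\label{th:low}
Let the dimensions of $X$ and $Y$ be large enough in terms of $N$. Consider a
deterministic method that knows $g$ and $f$ and forms at most $N$ products with $K$
or $K^*$. On some problem with $L\leq1$, $\dom g=B_X$ and $\dom f^*=B_Y$, its output
$u$ satisfies $\phi(u)-\phi_*\geq c_0/(4N)$.
\end{theorem}

\begin{proof}
By Dvoretzky's theorem \cite{MSch}, there are linear maps $J_1\colon\R^d\to X^*$ and
$J_2\colon\R^d\to Y^*$ with $\frac12\n z_2\leq\n{J_iz}\leq\n z_2$. Let
$K=J_2AJ_1^*$, let $g$ be the indicator of $B_X$, and let
$f(v)=\n{v-J_2b/2}_{Y^*}$. The set $J_1^*B_X$ contains the Euclidean ball of radius
$1/2$, so $\phi_*=0$. A product with $K$ or $K^*$ costs one product with $A$ or $A^*$.
Finally, $\phi(u)\geq\frac14\n{A(2J_1^*u)-b}_2$.
\end{proof}

Thus, for every fixed pair $1<p,q<\infty$, the dimension-free deterministic
complexity in products with $K$ and $K^*$ is $\Theta(L/\e)$ as $\e/L\to0$.

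\subsection{Necessity of the UMD property}

Let $E$ be a nonzero finite-dimensional normed space. Let $X=E^M$ with the norm
$(\frac1M\sum_l\n{x_l}^2)^{1/2}$, let $Y$ be its dual under the pairing
$\frac1M\sum_l\lr{x_l,y_l}$, and let $K=I$. Call $(g,f)$ admissible if
$\dom g\subset B_X$ and $f$ is $1$-Lipschitz, that is, $\dom f^*\subset B_Y$.

A \emph{splitting method} learns about $g$ and $f$ only through calls. In a call it
chooses $h\in\{g,f\}$ and a continuous map $T$, and receives some solution of
$T(x)\in\partial h(x)$. It may use any $T$ for which a solution exists for all
admissible problems. This model includes proximal steps in arbitrary metrics, as
well as the method of Theorem~\ref{th:umd}.

\begin{theorem}\label{th:nec}
For every sufficiently large $N$ (depending on $E$) there is $M$ with the following
property. For every deterministic splitting method with $N$ calls, there are an
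admissible problem and valid answers for which its output $u$ satisfies
\[
\phi(u)-\phi_*\geq\frac{\beta(E)}{24N}.
\]
\end{theorem}

\begin{proof}
Write $\beta=\beta(E)$. By the definition of $\beta$ and duality, there are
martingales $(\xi_t)_{t=0}^{t_*}$ in $E$ and $(\zeta_t)_{t=0}^{t_*}$ in $E^*$, on one
finite filtered probability space, such that
\[
\xi_0=0,\quad\E\n{\xi_{t_*}}^2<1,\quad\E\n{\zeta_{t_*}}^2<1,\quad
\sum_t|c_t|\geq\beta/2 .
\]
Here $c_t=\E\lr{\xi_t-\xi_{t-1},\zeta_{t_*}}
=\E\lr{\xi_t,\zeta_t}-\E\lr{\xi_{t-1},\zeta_{t-1}}$. Let $N\geq t_*$,
$\alpha=\beta/(12N)$ and $n_t=\lfloor|c_t|/(2\alpha)\rfloor$. Then
$\sum_tn_t\geq3N-t_*\geq N+1$.

We first construct a martingale in $X\times Y$ whose pairing oscillates. Let $M$ be
a multiple of all nonzero numbers $2n_t$. Place independent copies of $(\xi,\zeta)$
in half of the $M$ components and of $(\xi,-\zeta)$ in the other half. Each
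component has its own clock, initially $0$. For $t=1,\dots,t_*$ advance the clocks
from $t-1$ to $t$ as follows. If $n_t\geq1$, divide each half into $n_t$ equal
groups. Advance one group at a time, alternating between the halves and starting
with the half that increases the expected pairing. The expected pairing then
alternates between $|c_t|/(2n_t)\geq\alpha$ and $0$. If $n_t=0$, advance all clocks
together, which does not change the expected pairing, and count this as part of the
next move.

Keep the first $J=2N+2$ moves. They give a martingale $(x^j,y^j)_{j\leq J}$ with a
filtration $(\mathcal F_j)$, where $\E\lr{x^j,y^j}$ is at least $\alpha$ for odd $j$
and is $0$ for even $j$. Put $\delta=\alpha/(4J)$ and
\begin{align*}
A_j&=\{x\in B_X\colon\lr{x,y^i}\geq\alpha-i\delta\ \text{ for odd }i\leq j\},\\
C_j&=\{x\in B_X\colon\lr{x,y^i}\leq i\delta\ \text{ for even }i\leq j\},
\end{align*}
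where $i\geq1$. Let $g_j$ be the indicator of $A_j$, and let $f_j=\dist(\cdot,C_j)$.

Now run the method. If its $k$th call is to $g$, answer for $g_j$ with $j=2k-1$,
and record the answer at time $j$. If the call is to $f$, answer for $f_j$ with
$j=2k$, and record at time $j$ a point of $C_j$ nearest to the answer. Record the
output $u$ at time $J-1$ if $u\in B_X$. Abandon the run if a required set is empty or
the answers fit no admissible problem. All choices are made by fixed rules, so a
point recorded at time $j$ is $\mathcal F_j$-measurable and lies in $B_X$.

We claim that for large $M$, independent of the method, the following events hold
together with positive probability:
\begin{enumerate}
\item $\n{x^J}\leq1$ and $\n{y^J}\leq1$;
\item $|\lr{x^J,y^j}-\E\lr{x^j,y^j}|\leq\delta$ for all $j\leq J$;
\item $|\lr{z,y^i-y^j}|\leq\delta$ whenever $z$ is recorded at time $j$ and
$j<i\leq J$.
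\end{enumerate}
The first two concern averages of $M$ independent bounded variables. In the third,
conditionally on $\mathcal F_j$, the $M$ terms of the pairing are independent and
centered. Since $\n z\leq1$, the variance of their average is $O(1/M)$. There are at
most $O(J^2)$ conditions, so Chebyshev's inequality proves the claim.

Fix such an outcome and take $g=g_J$, $f=f_J$. By the first two properties,
$x^J\in A_J\cap C_J$. Hence the problem is admissible and $\phi_*=0$. By the third,
a point recorded in $A_j$ during a call belongs to $A_J$, and one recorded in $C_j$
belongs to $C_J$. So at each answer the function used, $g_j$ or $f_j$, agrees with
$g$ or $f$ respectively. Since $g\geq g_j$ and $f\geq f_j$, its subgradients there
are also subgradients of $g$ or $f$. By induction over the calls, all answers are
valid for $(g,f)$ and the run is not abandoned.

If $u\notin A_J$, then $\phi(u)=+\infty$. Otherwise
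$\lr{u,y^{J-1}}\geq\alpha-(J-1)\delta$, and hence $\lr{u,y^J}\geq\alpha-J\delta$. On
$C_J$ we have $\lr{\cdot,y^J}\leq J\delta$. Therefore
$f(u)\geq\alpha-2J\delta=\alpha/2$.
\end{proof}

The UMD constant of a Banach space is the supremum of the constants of its
finite-dimensional subspaces. Theorems~\ref{th:umd} and~\ref{th:nec} therefore give
a characterization.

\begin{corollary}
A real Banach space is UMD if and only if there is a constant $C$ with the following
property. For every finite-dimensional subspace $E$ and all $M,N\geq1$, some
deterministic splitting method with $2N$ calls has error at most $C/N$ on every
admissible problem on $E^M$.
\end{corollary}

\section{Conclusion}

The $O(1/N)$ rate of primal-dual methods does not require strongly convex distances
on the two domains. It is enough to control the quadratic variation of the
trajectory. On $\ell_p$ and $\ell_q$ balls with $p\geq2$ and $q>1$, coordinatewise
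steps achieve this with two matrix-vector products and two separably penalized
subproblems per iteration.

Our results concern averaged iterates and assume known radii. We have not optimized
the constants or tested the method numerically. We also leave open whether the
factor $\sqrt{\log n}$ can be removed for two boxes, and whether
Theorem~\ref{th:umd} has an efficient version for a spectral norm ball.

\end{document}
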